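# The Scaling Limit of Super Ensemble Learning with the Highly-Adaptive-Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Meta Highly-Adaptive-Lasso (M-HAL) super-learner combines $J$ cross-fitted estimators through a cadlag function with sectional variation norm at most $C$. Its existing theory controls the distance to the oracle ensemble, but does not quantify how much that oracle improves on the library. We determine the improvement exactly, for regression with a library whose errors have a common order $\epsilon_n\to0$. We prove that: 1) the excess risk of the oracle ensemble, divided by $\epsilon_n^2$, converges to the value $\Phi(C)$ of an explicit convex problem over signed mixtures of shifted minima of the learners; 2) as $C$ grows, $\Phi(C)$ decreases to the risk of Pitman's equivariant combination; 3) for $\epsilon_n=n^{-\gamma}$, M-HAL attains $\Phi(C)$ if $\gamma<1/3$, and is polynomially worse than every learner in its library if $\gamma>1/3$; 4) running HAL on the differences between the learners attains the Pitman risk for every $\gamma<1/2$. For a library of two local averages, M-HAL is asymptotically strictly better than the best affine ensemble.

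## 1 Introduction

We consider estimation of a regression function $Q_0$ from independent and identically distributed observations, by combining a library of $J$ estimators.

**The M-HAL super-learner:** Stacking and super-learning choose a combination of estimators by cross-validation, usually a linear or convex one [2–4]. Wang, Zhang, Caffo, Lindquist and van der Laan [1] instead use the highly adaptive lasso (HAL) [5, 6], which searches all cadlag functions of the $J$ predictions with sectional variation norm at most $C$. They split the excess risk into an estimation term, which they bound by $n^{-2/3}$ up to logarithms, and the excess risk of the oracle ensemble.

**The risk of the oracle ensemble:** If the learners converge more slowly than $n^{-1/3}$, as is usual with several covariates, the second term can dominate. In [1] it is bounded by the risk of the best learner, with the remark that the oracle should generally do much better. We ask how much better it does, and which combination of the learners it computes.

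**Sectional variation is scale-free along the diagonal:** Consistent learners nearly agree, so the meta-level data lie in a tube of width $\epsilon_n$ around the diagonal of $[0,1]^J$. One might expect a class of bounded complexity to look linear across so thin a tube. This class does not. A correction of size $\epsilon_n$ that varies across the tube has a mixed derivative of order $\epsilon_n^{1-J}$ on a set of volume $\epsilon_n^{J-1}$. Its sectional variation is therefore of order one. A fixed bound $C$ buys a fixed amount of nonlinearity in the normalized disagreement between the learners, however accurate they become.

**An exact limit and an efficiency bound:** Our main result identifies the limiting family of ensembles and its norm, and gives the leading constant of the oracle risk for each $C$. It assumes no smoothness or bounded variation of the regression of the outcome on the predictions. As $C\to\infty$ the constant becomes the risk of Pitman's estimator [11] in a location model whose observations are the $J$ predictions. We then determine when the fitted ensemble reaches these constants.

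**Earlier work:** Aggregation theory mostly compares a procedure with the best single, convex or linear combination [7]. Lavancier and Rochet [8] estimate the best weights summing to one. Chen, Klusowski and Tan [9] prove that linear stacking of nested least squares fits can strictly improve on selection. The closest nonlinear result is for COBRA [10], which competes with all functions of the predictions under a Lipschitz condition, with remainder $n^{-2/(J+2)}$. Neither [1] nor [10] evaluates the nonlinear oracle, and their remainders exceed the risk of the library once $\epsilon_n\ll n^{-1/3}$. Small-noise limits of unconstrained Bayes risk in scalar additive models are studied by Wu and Verdú [12]. Our lower bound adapts the blow-up method of Fonseca and Müller [13] from the calculus of variations.

### 1.1 Organization of article

Section 2 gives the model and assumptions, and Section 3 defines the limiting family. Section 4 treats the oracle ensemble and Section 5 the fitted ensembles. Section 6 has two examples and Section 7 a discussion. The proofs are in Appendices A–E.

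## 2 Statistical Model

We observe $n$ independent copies of $(X,Y)\sim P_0$, with $Y\in[0,1]$ and $Q_0(x)=E(Y\mid X=x)$. The loss is squared error. Write $T=Q_0(X)$, $\mathbf 1=(1,\dots,1)$ and $|z|=\max_j|z_j|$. The letter $K$ denotes finite constants that do not depend on $n$.

### 2.1 Cross-fitted Library and Family of Ensembles

The sample is split into $V\ge2$ folds of equal size. Both $V$ and $J$ are fixed. Applying the library to the observations outside fold $v$ gives a function $\mathbf Q_{n,v}$ with values in $[0,1]^J$.

Given the sample, let $P_0^r$ be the law of $(W,X,Y)$, where $(X,Y)\sim P_0$ is a new observation, $\bar V$ is an independent uniform fold label, and $W=\mathbf Q_{n,\bar V}(X)$. Let $P_n^r$ be the empirical law of $(\mathbf Q_{n,v_i}(X_i),X_i,Y_i)$, where $v_i$ is the fold of observation $i$.

An ensemble is a real function
$$f(x)=\int I(x\ge u)\,d\mu(u),\qquad x\in[0,1]^J,$$
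where $\mu$ is a finite signed measure on $[0,1]^J$ and inequalities are coordinatewise. Its sectional variation norm $\|f\|_v^*$ is the total variation $\|\mu\|$ [14]. Let $\mathcal Q^r(C)=\{f:\|f\|_v^*\le C\}$. The excess risk of $f$ is
$$d_n(f)=P_0^r\{f(W)-T\}^2 .$$
This is the quantity $d_0^{\bar V}(f\circ\mathbf Q_n,Q_0)$ of [1]. It bounds the excess risk of the fold average $V^{-1}\sum_v f\circ\mathbf Q_{n,v}$. The oracle risk is
$$d_n^*(C)=\inf_{f\in\mathcal Q^r(C)}d_n(f).$$
The M-HAL minimum loss estimator (M-HAL-MLE) $Q_n^r$ is any minimizer of $P_n^r\{Y-f(W)\}^2$ over $\mathcal Q^r(C_n)$.

### 2.2 Summary of Assumptions

Let $\epsilon_n\to0$, and define the normalized errors
$$\mathbf Z_{n,v}(x)=\{\mathbf Q_{n,v}(x)-Q_0(x)\mathbf 1\}/\epsilon_n,\qquad \mathbf Z_n=(W-T\mathbf 1)/\epsilon_n .$$

**(A1)** $T$ has a bounded density $p$ that is positive almost everywhere on an interval $[\alpha,\beta]$ and zero outside it.

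**(A2)** For $P_0$-almost every $x$, $\mathbf Z_{n,1}(x)$ converges in distribution to a law $\kappa_x$. The variables $|\mathbf Z_n|^2$ are uniformly integrable under the joint law of the sample and the new observation.

**(A3)** For bounded Lipschitz $\varphi$, put $\Gamma_n(x,x')=\mathrm{Cov}\{\varphi(\mathbf Z_{n,1}(x)),\varphi(\mathbf Z_{n,1}(x'))\}$. For every such $\varphi$ and every $K$, with $X'$ an independent copy of $X$ and $T'=Q_0(X')$,
$$E\big[|\Gamma_n(X,X')|\,I(|T-T'|\le K\epsilon_n)\big]=o(\epsilon_n).$$

Condition (A2) is a pointwise limit theorem for the library. Condition (A3) says that the errors at two typical points with nearly the same regression value are nearly independent. Section 6.2 verifies both for local averages.

Let $\mathbf Z=(Z_1,\dots,Z_J)$ have law $\kappa_X$ given $X$, and let $\nu_t$ be its law given $T=t$. Put $\Delta=(Z_j-Z_1)_{j\ge2}$.

Two of our upper bounds need only the following condition.

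**(B)** There are scales $\delta_{n,j}\ge\epsilon_n$ such that, with $\Delta_n=((W_j-W_1)/\delta_{n,j})_{j\ge2}$, the $P_0^r$-law of $(T,(W_1-T)/\epsilon_n,\Delta_n)$ converges weakly in probability to a fixed law, that of $(T,Z_1,\Delta)$. In addition, $\epsilon_n^{-2}P_0^r(W_1-T)^2\to_p EZ_1^2<\infty$.

By Lemma B.1, (A1)–(A3) imply (B) with $\delta_{n,j}=\epsilon_n$. Taking $\delta_{n,j}=1$ allows misspecified learners and raw covariates in the library.

## 3 Limiting Family of Ensembles

Let $\mathcal A=\{a\in[0,\infty]^J:\min_ja_j=0\}$, a compact space, and define
$$m_a(z)=\min_j\,(z_j+a_j),\qquad z\in\mathbb R^J.$$
This function is jointly continuous in $(a,z)$. It satisfies $|m_a(z)|\le|z|$ and $m_a(z+s\mathbf 1)=m_a(z)+s$.

A *rule* is a function
$$h(z)=c+\int m_a(z)\,d\rho(a),\qquad \rho(\mathcal A)=1, \tag{1}$$
where $c\in\mathbb R$ and $\rho$ is a finite signed measure on $\mathcal A$. Its *price* is $\|h\|=\|\rho\|\ge1$. Every rule is translation equivariant. The next lemma shows that the price is well defined and computes it (proof in Appendix A).

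**Lemma 3.1.**

(a) The representation (1) is unique.

(b) If $\sum_S\theta_S=1$, the sum being over nonempty $S\subset\{1,\dots,J\}$, then $\sum_S\theta_S\min_{j\in S}z_j$ has price $\sum_S|\theta_S|$.

(c) For $J=2$, the rules are the functions $z_1+g(z_2-z_1)$ with $g$ Lipschitz and $g'$ of bounded variation. The price is
$$|1-g'(-\infty)|+\mathrm{TV}(g')+|g'(+\infty)|.$$

Thus a convex combination has price 1, and so has the minimum of the learners. By inclusion–exclusion, the median of three learners has price 5 and the maximum of $J$ learners has price $2^J-1$. By (c), the norm of the zero-order HAL becomes the penalty of a first-order locally adaptive spline [15] in the disagreement of the two learners.

A *profile* assigns a rule $h_t$ to each level $t\in[\alpha,\beta]$, and is constant on each of finitely many intervals. For $C\ge\beta$ define
$$\Phi(C)=\inf\Big\{E\,h_T(\mathbf Z)^2:\ \alpha+\int_\alpha^\beta\|h_t\|\,dt\le C\Big\}, \tag{2}$$
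where the infimum is over profiles. The function $\Phi$ is finite, convex and nonincreasing. Bounds $C<\beta$ are of no interest: since $|f|\le\|f\|_v^*$, they do not even permit consistency.

## 4 Scaling Limit of the Oracle Ensemble

### 4.1 Exact Excess Risk

**Theorem 4.1.** Assume (A1)–(A3).

(a) Uniformly for $C$ in compact subsets of $(\beta,\infty)$,
$$\epsilon_n^{-2}\,d_n^*(C)\to_p\Phi(C).$$

(b) Let $C>\beta$, and let $f_n\in\mathcal Q^r(C)$ be random ensembles with $\epsilon_n^{-2}d_n(f_n)\to_p\Phi(C)$. For every profile $h$ that is feasible in (2),
$$P_0^r\Big\{\frac{f_n(W)-T}{\epsilon_n}-h_T(\mathbf Z_n)\Big\}^2\le2\{E\,h_T(\mathbf Z)^2-\Phi(C)\}+o_P(1).$$

Part (b) says that the oracle's predictions converge too: to first order they are those of a nearly optimal profile.

We outline the proof, which is in Appendix B. Sliding one HAL basis function along the diagonal produces a shifted minimum of the learners. It costs one unit of variation per unit of length, whatever the value of $\epsilon_n$. This gives the upper bound.

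For the lower bound we must show that no other arrangement of knots helps, including arrangements that oscillate at scale $\epsilon_n$. We magnify a window of length $L\epsilon_n$ around a typical level $t$. In the limit, the position along the window is uniform and independent of the error vector. Averaging along the window cannot increase the risk or the variation, and as $L\to\infty$ the average becomes a rule.

**Remark.** Suppose that interactions are restricted to order $j_0$, so that knots have at most $j_0$ nonzero coordinates. Then Theorem 4.1 holds with $\rho$ carried by the points of $\mathcal A$ having at most $j_0$ finite coordinates. The proof is the same, because this set is closed and magnification sends a zero coordinate of a knot to $-\infty$. In particular, the additive M-HAL oracle is asymptotically affine stacking with level-dependent weights and an $\ell_1$ constraint.

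### 4.2 The Pitman Bound

Define
$$\Phi_\infty=E\,\mathrm{Var}(Z_1\mid T,\Delta).$$
Under (A1)–(A3), this is the average over levels $t$ of the risk of Pitman's estimator in the location model with error law $\nu_t$.

**Theorem 4.2.**

(a) Under (B), for each $\eta>0$ there is a finite $C$ such that $d_n^*(C)\le(\Phi_\infty+\eta)\epsilon_n^2$ with probability tending to one.

(b) Under (A1)–(A3), $\Phi(C)\downarrow\Phi_\infty$ as $C\to\infty$.

The proof is in Appendix C. Under (A1)–(A3), the oracle therefore gains only a constant factor, unless the limiting error is an exact function of the level and the disagreements. For $J=1$ it removes $E(Z_1\mid T)$ and nothing more.

## 5 Attaining the Limit

### 5.1 M-HAL-MLE

**Theorem 5.1.**

**Assumptions:** Assume (A1)–(A3), $\epsilon_n=n^{-\gamma+o(1)}$ with $\gamma>0$, and $\sup_nE|\mathbf Z_n|^q<\infty$ for every $q$. Let $C_n$ be any data-dependent bound with $C_n\le C^u<\infty$.

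**Conclusion:**

(a) If $\gamma<1/3$ and $C_n\ge C_-$ for a constant $C_->\beta$, then
$$\epsilon_n^{-2}d_n(Q_n^r)-\Phi(C_n)\to_p0.$$

(b) If $\gamma>1/3$ and $\mathrm{Var}(Y\mid X)$ is bounded away from zero, then for every $\zeta>0$,
$$\Pr\{d_n(Q_n^r)\ge n^{-2/3-\zeta}\}\to1.$$

The proof is in Appendix D. In case (b) every learner in the library has excess risk $O_P(n^{-2\gamma+o(1)})$, so M-HAL loses a power of $n$ against each of them. The reason is that it has to relearn the identity function along the diagonal from noisy outcomes.

### 5.2 HAL on the Differences Between Learners

Define
$$D(x)=\Big(x_1,\ \frac{1+x_2-x_1}2,\ \dots,\ \frac{1+x_J-x_1}2\Big)\in[0,1]^J,\qquad f_g(x)=x_1+g(D(x)).$$
Let $\lambda_n=n^{-1/2}\log n$, and let $g_n$ minimize
$$P_n^r\{Y-f_g(W)\}^2+\lambda_n\|g\|_v^*\quad\text{over }g\in\mathcal Q^r(1).$$
This is an ordinary HAL fit with an offset. It uses neither $\epsilon_n$ nor the $\delta_{n,j}$.

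**Theorem 5.2.** For any library, with probability tending to one,
$$d_n(f_{g_n})\le\inf_{g\in\mathcal Q^r(1)}\big\{d_n(f_g)+2\lambda_n\|g\|_v^*\big\}\le P_0^r(W_1-T)^2. \tag{3}$$
If (B) holds and $\epsilon_n/\lambda_n\to\infty$, then
$$d_n(f_{g_n})\le\epsilon_n^2\{\Phi_\infty+o_P(1)\}.$$

The proof is in Appendix C. Under (A1)–(A3), this estimator is thus asymptotically at least as good as the M-HAL oracle for every fixed $C$, whenever $\gamma<1/2$.

Using a good learner as an offset is suggested in [1], and residual fitting is widely used (see, e.g., [19]). Inequality (3) is the familiar slow-rate lasso bound [18]. What is new is the effect of the coordinates: passing to differences reduces the norm of the required correction from $O(1)$ to $O(\epsilon_n)$.

## 6 Examples

### 6.1 A Risk Curve in Closed Form

Let $J=2$, and let $T$ be uniform on $[\alpha,\beta]\subset(0,1)$ with $\alpha+\beta=1$. Let $U>0$ be bounded and nondegenerate. Suppose that $\mathbf Z$ equals $(0,-U)$ or $(-U,0)$ according to a fair coin, where $T$, $U$ and the coin are independent functions of $X$. The deterministic library $W=T\mathbf 1+\epsilon_n\mathbf Z$ satisfies (A1)–(A3). At each point one learner is exact and the other is too low. Then
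$$\Phi(C)=\frac{\mathrm{Var}(U)}{16}\Big(3-\frac{C-\alpha}{\beta-\alpha}\Big)_+^2 . \tag{4}$$
If the outcome is recoded as $1-Y$, and the learners accordingly, the minimum of the learners is exact and $\Phi\equiv0$. So the coding of the outcome can decide whether M-HAL improves the rate of its library.

### 6.2 Two Local Averages

Let $X$ be uniform on the torus $\mathbb R^k/\mathbb Z^k$ with $k\ge3$, and let $Y$ be binary. Let $Q_0$ be twice continuously differentiable with values in $(0,1)$. Put $\ell_n=\{n(1-1/V)\}^{-1/(k+4)}$ and fix $0<b_1<b_2$. Learner $j$ averages the training outcomes in the cube of side $b_j\ell_n$ centered at $x$, and returns $1/2$ if the cube is empty.

**Corollary 6.1.** Assume (A1), and that the Laplacian $\nabla^2Q_0(X)$ is not almost surely a function of $T$. For every sufficiently large fixed $C_n=C$, the ratio
$$d_n(Q_n^r)\Big/\inf_{w_0\in\mathbb R,\ w\in\mathbb R^2}P_0^r(w_0+w^\top W-T)^2$$
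converges in probability to a constant smaller than one.

The assumptions hold, for example, for $Q_0(x)=\frac12+\frac1{4k}\sum_{i=1}^k\cos(2\pi ix_i)$.

The limiting combination is explicit. Here $\epsilon_n=\ell_n^2$. Put
$$\theta=\frac{b_2^2}{b_2^2-b_1^2},\qquad \tau_t^2=t(1-t)(b_1^{-k}-b_2^{-k}),$$
and let $q_t$ be the density of $\Delta$ given $T=t$. The Pitman rule is
$$h_t(z)=z_2-\theta\Big\{d+\tau_t^2\,\frac{q_t'(d)}{q_t(d)}\Big\},\qquad d=z_2-z_1. \tag{5}$$
Without the last term, (5) is Richardson extrapolation. The last term is Tweedie's correction [17], which estimates how much of the disagreement is noise. As $C$ grows, M-HAL therefore learns an empirical Bayes counterpart of Lepski's bandwidth comparison [16]. Appendix E proves (4), (5) and the corollary.

## 7 Discussion

For a consistent library, the sectional variation bound measures how nonlinearly the ensemble may respond to disagreement between the learners. The curve $\Phi$ gives the exact return on that bound, and the Pitman risk is its limit. The fitted ensemble reaches the curve for libraries slower than $n^{-1/3}$. A linear change of coordinates with an offset reaches the Pitman risk down to $n^{-1/2}$, up to a logarithm.

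The results have limits. The exact curve requires errors of a common order; for mixed libraries we have only the upper bounds under (B). The lower bounds concern bounded $C$ and the risk $d_n$, and averaging the predictions over folds may lower the risk further. We have not treated the boundary $\gamma=1/3$, other losses, or growing $J$.

## Appendix A. Proof of Lemma 3.1

(a) Suppose that $c+\int m_a\,d\rho\equiv0$ for a finite signed measure $\rho$. Taking $z=0$ gives $c=0$. Let $\rho_S$ be the restriction of $\rho$ to the points $a$ whose finite coordinates are exactly those in $S$. If $\rho\ne0$, choose $S$ maximal under inclusion with $\rho_S\ne0$.

Take the mixed difference, in the coordinates $S$, over a box $B=\prod_{j\in S}(y_j,y_j']$. This annihilates $m_a$ if $a_j=\infty$ for some $j\in S$, so only $\rho_S$ contributes. We have
$$m_a(z)=\int\{I(z\ge s\mathbf 1-a)-I(s\le0)\}\,ds.$$
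Hence the mixed difference is the $ds\otimes\rho_S$ measure of $\{(s,a):(s-a_j)_{j\in S}\in B\}$, and this measure is zero for every $B$. On the carrier of $ds\otimes\rho_S$, the map $(s,a)\mapsto(s-a_j)_{j\in S}$ is a homeomorphism onto $\mathbb R^S$. Therefore $\rho_S=0$, a contradiction.

(b) We have $\min_{j\in S}z_j=m_a(z)$ for $a$ equal to $0$ on $S$ and $\infty$ elsewhere. Apply (a).

(c) Identify $\mathcal A$ with $[-\infty,\infty]$ through $a\mapsto a_1-a_2$. Since $m_a(z)=z_1+\min(a_1,d+a_2)$ with $d=z_2-z_1$, we get $g'(d)=\rho((d,\infty])$ almost everywhere. The three terms are the variations of $\rho$ on $\{-\infty\}$, $\mathbb R$ and $\{\infty\}$. Conversely, every $g'$ of bounded variation determines such a $\rho$ of mass one. ∎

## Appendix B. Proofs for the Scaling Limit

We write $\epsilon=\epsilon_n$ throughout.

### B.1 Local Law of the Library

Define a random measure $\pi_{n,t}$ on $\mathbb R\times\mathbb R^J$ by
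$$\pi_{n,t}\psi=\epsilon^{-1}P_0^r\,\psi\big((T-t)/\epsilon,\ \mathbf Z_n\big).$$

**Lemma B.1.** Under (A1)–(A3), every subsequence has a further subsequence along which, almost surely:

(L1) the $P_0^r$-law of $(T,\mathbf Z_n)$ converges weakly to the law of $(T,\mathbf Z)$, and $P_0^r|\mathbf Z_n|^2\to E|\mathbf Z|^2$;

(L2) for almost every $t$, $\pi_{n,t}$ converges vaguely to $p(t)\,ds\otimes\nu_t$.

*Proof.* Take $\psi(s,z)=\chi(s)\varphi(z)$, with $\chi$ continuous of compact support and $\varphi$ bounded Lipschitz. For each fold write
$$\varphi(\mathbf Z_{n,v}(x))=\kappa_x\varphi+r_n(x)+\xi_{n,v}(x),$$
where $r_n$ is deterministic and $\xi_{n,v}(x)$ has mean zero. Consider the contribution of each term to the function $t\mapsto\pi_{n,t}\psi$.

The first contributes $\int\chi(s)\,p(t+\epsilon s)\,\nu_{t+\epsilon s}\varphi\,ds$, which tends to $p(t)\,\nu_t\varphi\int\chi$ in $L^1(dt)$. The second has $L^1(dt)$ norm at most $\|\chi\|_1P_0|r_n|$, which tends to zero by (A2). The third has expected squared $L^2(dt)$ norm at most
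$$\|\chi\|_2^2\,\epsilon^{-1}E\big[|\Gamma_n(X,X')|\,I(|T-T'|\le K\epsilon)\big],$$
which tends to zero by (A3). All three vanish outside a bounded interval. So $\pi_{n,t}\psi$ converges in $L^1(\Pr\otimes dt)$. A diagonal argument over a countable convergence-determining family of products gives (L2).

Now take $\int\chi=1$ and integrate in $t$ against a bounded Lipschitz function $g$. This gives $P_0^r\,g(T)\varphi(\mathbf Z_n)\to_pE\,g(T)\varphi(\mathbf Z)$. Uniform integrability gives convergence in probability of the second moments. A further subsequence satisfies (L1). ∎

By the subsequence criterion for convergence in probability, it suffices to argue along a fixed sequence satisfying (L1) and (L2). We do so in B.2 and B.3, for fixed $C>\beta$.

### B.2 Upper Bound

Let a feasible profile equal $c_l+\int m_a\,d\rho_l$ on the interval $I_l$. Define
$$f_n^h(x)=\alpha+\sum_l\int_{I_l}\int I\big(x\ge(s-\epsilon c_l)\mathbf 1-\epsilon a\big)\,d\rho_l(a)\,ds .$$
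On $[0,1]^J$ each indicator is a HAL basis function or zero. Hence $\|f_n^h\|_v^*\le\alpha+\sum_l|I_l|\,\|\rho_l\|\le C$.

Put $k_l(y)=|I_l\cap(-\infty,y]|$. Then
$$f_n^h(t\mathbf 1+\epsilon z)=\alpha+\sum_l\int k_l\big(t+\epsilon c_l+\epsilon m_a(z)\big)\,d\rho_l(a).$$
Each $k_l$ is 1-Lipschitz, each $\rho_l$ has mass one, and $\alpha+\sum_lk_l(t)=t$ on $[\alpha,\beta]$. So the normalized error $\{f_n^h(t\mathbf 1+\epsilon z)-t\}/\epsilon$ is bounded by $K(1+|z|)$. It equals $h_t(z)$ unless $t$ lies within $K\epsilon(1+|z|)$ of an endpoint of some $I_l$.

By (L1), this exceptional event has vanishing probability and $|\mathbf Z_n|^2$ is uniformly integrable. Thus
$$P_0^r\Big\{\frac{f_n^h(W)-T}{\epsilon}-h_T(\mathbf Z_n)\Big\}^2\to0,\qquad \epsilon^{-2}d_n(f_n^h)\to E\,h_T(\mathbf Z)^2. \tag{6}$$
It follows that $\limsup\epsilon^{-2}d_n^*(C)\le\Phi(C)$.

### B.3 Lower Bound

Let $f_n\in\mathcal Q^r(C)$ have measures $\mu_n$. Passing to a subsequence, we may suppose that $\epsilon^{-2}d_n(f_n)\to F<\infty$. We must show that $F\ge\Phi(C)$.

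For $\lambda>0$ define
$$\mathcal L_\lambda(t)=\inf_h\Big\{p(t)\int h^2\,d\nu_t+\lambda\|h\|\Big\},$$
where the infimum is over rules. For a knot $u$, put $\bar u=\max_ju_j$ and $a(u)=\bar u\mathbf 1-u\in\mathcal A$. We will use the equivalence
$$s\mathbf 1+z\ge u\iff s\ge\bar u-m_{a(u)}(z). \tag{7}$$

**Step 1: localization.** Fix $\alpha'\in(\alpha,\beta)$. The event $\{\max_jW_j<\alpha'\}$ has $P_0^r$-probability bounded away from zero for large $n$. On it, $f_n(W)\le|\mu_n|\{\bar u<\alpha'\}$ and $T\ge\alpha$. Since $d_n(f_n)\to0$, we obtain $\liminf|\mu_n|\{\bar u<\alpha'\}\ge\alpha$.

For an integer $L$, let $H=[t,t+L\epsilon]$ and define
$$\mathcal E_{n,L}(t)=\frac1{L\epsilon}\Big[\epsilon^{-2}P_0^r\{f_n(W)-T\}^2I(T\in H)+\lambda|\mu_n|\{\bar u\in H\}\Big].$$
By Fubini's theorem,
$$\int_{\alpha'}^\beta\mathcal E_{n,L}(t)\,dt\le\epsilon^{-2}d_n(f_n)+\lambda|\mu_n|\{\bar u\ge\alpha'\}.$$
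Put $\mathcal E_L(t)=\liminf_n\mathcal E_{n,L}(t)$. Applying Fatou's lemma twice gives
$$F+\lambda(C-\alpha)\ge\int_{\alpha'}^\beta\liminf_L\mathcal E_L(t)\,dt. \tag{8}$$
Steps 2 and 3 show that the integrand is at least $\mathcal L_\lambda(t)$. Fix a level $t$ at which (L2) holds, $p(t)>0$ and the integrand is finite.

**Step 2: magnification.** Fix a large $L$ with $\mathcal E_L(t)<\infty$, and take a subsequence of $n$ attaining this lower limit. Let $\tilde\mu_n$ be the image of $\epsilon^{-1}\mu_n|_{\{\bar u\in H\}}$ under $u\mapsto(u-t\mathbf 1)/\epsilon$. These measures have bounded variation and live on the compact set $\{u\in[-\infty,L]^J:\bar u\ge0\}$.

Consider a point $W=t\mathbf 1+\epsilon(s\mathbf 1+z)$, with $T=t+\epsilon s$ and $(s,z)$ in the open set
$$\Omega_L=\{(s,z):|z|<s<L-|z|\}.$$
All knots with $\bar u<t$ are active at $W$, and all knots with $\bar u>t+L\epsilon$ are inactive. So the normalized error $\{f_n(W)-T\}/\epsilon$ equals
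$$e_n(s,z)=c_n+\tilde\mu_n\{u\le s\mathbf 1+z\}-s$$
for a constant $c_n$. Consequently
$$L\,\mathcal E_{n,L}(t)\ge\int_{\Omega_L}e_n^2\,d\pi_{n,t}+\lambda\|\tilde\mu_n\|.$$

Along a further subsequence, $c_n\to c\in[-\infty,\infty]$, and the positive and negative parts of $\tilde\mu_n$ converge weakly. Let $\tilde\mu$ be the difference of their limits, and put
$$e(s,z)=c+\tilde\mu\{u\le s\mathbf 1+z\}-s.$$
Then $e_n(s_n,z_n)\to e(s,z)$ whenever $(s_n,z_n)\to(s,z)$, unless some $s+z_j$ is an atom of the $j$-th marginal of one of the two limits. For each $z$ this excludes countably many $s$. The exceptional set is therefore null for $ds\otimes\nu_t$.

Apply the portmanteau theorem on $\Omega_L$ to the lower semicontinuous envelope of $\inf_{n\ge N}e_n^2$, and then let $N\to\infty$. By (L2) and monotone convergence,
$$L\,\mathcal E_L(t)\ge p(t)\int_{\Omega_L}e^2\,ds\,d\nu_t+\lambda\|\tilde\mu\|. \tag{9}$$
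For large $L$ the set $\Omega_L$ has positive measure, so $c$ is finite.

**Step 3: averaging.** Let $L\to\infty$ along a subsequence attaining $\liminf_L\mathcal E_L(t)$. The objects $e$ and $\tilde\mu$ depend on $L$. By (9), both $\|\tilde\mu\|$ and $\int_{\Omega_L}e^2\,ds\,d\nu_t$ are $O(L)$.

Fix $\eta>0$ and a smooth probability density $w\le1+\eta$ with compact support in $(0,1)$. Put
$$w_L(s)=w(s/L)/L,\qquad \bar e_L(z)=\int w_L(s)\,e(s,z)\,ds.$$
Let $\rho_L$ be the image of $w_L(\bar u)\,d\tilde\mu(u)$ under $u\mapsto a(u)$.

For fixed $R$ and large $L$, the set $\operatorname{supp}w_L\times\{|z|\le R\}$ lies in $\Omega_L$. Jensen's inequality and (9) give
$$p(t)\int_{|z|\le R}\bar e_L^2\,d\nu_t+\lambda\|\rho_L\|\le(1+\eta)\,\mathcal E_L(t). \tag{10}$$
Since $\|w_L'\|_\infty=O(L^{-2})$, the equivalence (7) gives
$$\bar e_L(z)-\bar e_L(0)=\int\!\!\int_{\bar u-m_{a(u)}(z)}^{\bar u}w_L(s)\,ds\,d\tilde\mu(u)=\int m_a(z)\,d\rho_L(a)+O(|z|^2/L). \tag{11}$$
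In the same way,
$$\int w_L'(s)\,e(s,z)\,ds=1-\int w_L\big(\bar u-m_{a(u)}(z)\big)\,d\tilde\mu(u)=1-\rho_L(\mathcal A)+O(|z|/L).$$
By Cauchy–Schwarz, the square of the left side has $\nu_t$-integral over $\{|z|\le R\}$ of order $L^{-3}\cdot L$. Taking $R$ with $\nu_t(|z|\le R)>0$ shows that $\rho_L(\mathcal A)\to1$.

By (10) and (11), both $\|\rho_L\|$ and $\bar e_L(0)$ are bounded. Along a subsequence, $\bar e_L(0)$ converges and $\rho_L$ converges weak-* on the compact space $\mathcal A$. By (11), $\bar e_L$ then converges pointwise to a rule $h$ with $\|h\|\le\liminf\|\rho_L\|$. Apply Fatou's lemma in (10), then let $R\to\infty$ and $\eta\to0$. This proves $\mathcal L_\lambda(t)\le\liminf_L\mathcal E_L(t)$.

Letting $\alpha'\downarrow\alpha$ in (8), we obtain
$$F+\lambda C\ge\lambda\alpha+\int_\alpha^\beta\mathcal L_\lambda(t)\,dt. \tag{12}$$

**Step 4: duality.** Enumerate as $h^{(1)},h^{(2)},\dots$ the rules with rational $c$ and with finitely many rational weights on a fixed countable dense subset of $\mathcal A$. Any rule $h$ is a pointwise limit of such rules whose prices have upper limit at most $\|h\|$. This convergence is dominated by $K(1+|z|)$. Hence, almost everywhere,
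$$\mathcal L_\lambda=\inf_ig_i,\qquad g_i(t)=p(t)\int(h^{(i)})^2\,d\nu_t+\lambda\|h^{(i)}\|.$$
Each $g_i$ is integrable, so $\int\min_{i\le N}g_i\downarrow\int\mathcal L_\lambda$. For fixed $N$, as the mesh of an interval partition $(I_l)$ tends to zero,
$$\sum_l\min_{i\le N}\int_{I_l}g_i\to\int\min_{i\le N}g_i,$$
because the local averages of each $g_i$ converge in $L^1$. Profiles therefore approach the right side of (12), and so
$$F+\lambda C\ge\inf_{C'\ge\beta}\{\Phi(C')+\lambda C'\}.$$
Let $-\lambda_0\le0$ be a subgradient of $\Phi$ at $C$. For $\lambda>\lambda_0$ the infimum is at least $\Phi(C)+\lambda_0C$. Letting $\lambda\downarrow\lambda_0$ gives $F\ge\Phi(C)$.

### B.4 Proof of Theorem 4.1

Sections B.2 and B.3 prove (a) for fixed $C$. The convergence is locally uniform because $d_n^*$ is monotone and $\Phi$ is continuous on $(\beta,\infty)$.

For (b), the midpoint of $f_n$ and $f_n^h$ lies in $\mathcal Q^r(C)$. The parallelogram identity gives
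$$P_0^r\{f_n(W)-f_n^h(W)\}^2\le2d_n(f_n)+2d_n(f_n^h)-4d_n^*(C).$$
Divide by $\epsilon^2$ and use (a) and (6). ∎

## Appendix C. Proofs of Theorems 4.2 and 5.2

**Lemma C.1.** Let $\varphi\in C_c^\infty(\mathbb R^J)$, $0<\epsilon\le1$ and $\delta_j\ge\epsilon$. Define
$$g^\varphi(y)=-\epsilon\,\varphi\Big(y_1,\frac{2y_2-1}{\delta_2},\dots,\frac{2y_J-1}{\delta_J}\Big).$$
There is a constant $K_\varphi$, not depending on $\epsilon$ or the $\delta_j$, such that
$$\|g^\varphi\|_v^*\le K_\varphi\,\epsilon,\qquad \|f_{g^\varphi}\|_v^*\le K_\varphi.$$

*Proof.* For a smooth function $f$,
$$\|f\|_v^*=|f(0)|+\sum_{S\neq\emptyset}\int|\partial_Sf(x_S,0_{-S})|\,dx_S,$$
where $\partial_S$ differentiates once in each coordinate of $S$. For both $g^\varphi$ and $g^\varphi\circ D$, differentiation in a coordinate $j\ge2$ brings a factor of order $\delta_j^{-1}$. For a fixed first coordinate, the support in coordinate $j$ has length of order $\delta_j$. These factors cancel, which proves the first bound.

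For $g^\varphi\circ D$, differentiation in $x_1$ brings a further factor of order $1+\sum_j\delta_j^{-1}\le J/\epsilon$. The amplitude $\epsilon$ cancels it. Finally, $x\mapsto x_1$ has norm one. ∎

Under (B), take $\epsilon=\epsilon_n$ and $\delta_j=\delta_{n,j}$. Then
$$\epsilon_n^{-2}d_n(f_{g^\varphi})=P_0^r\Big\{\frac{W_1-T}{\epsilon_n}-\varphi(W_1,\Delta_n)\Big\}^2\to_pE\{Z_1-\varphi(T,\Delta)\}^2. \tag{13}$$
The infimum of this limit over $\varphi$ is $\Phi_\infty$, since $C_c^\infty$ is dense in $L^2$ of any probability measure on $\mathbb R^J$.

**Proof of Theorem 4.2.** Part (a) follows from (13) and the second bound of Lemma C.1. Together with Theorem 4.1, it gives $\lim_{C\to\infty}\Phi(C)\le\Phi_\infty$. By equivariance, every profile satisfies $h_T(\mathbf Z)=Z_1+h_T(0,\Delta)$. Hence $\Phi(C)\ge\Phi_\infty$. ∎

**Proof of Theorem 5.2.** Let $\phi_u=I(D(W)\ge u)$ and
$$M_n=\sup_u|(P_n^r-P_0^r)\phi_u|+2\sup_u|(P_n^r-P_0^r)(Y-W_1)\phi_u|.$$
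Condition, for each fold separately, on its training sample. Orthants form a VC class and $|Y-W_1|\le1$. The uniform entropy maximal inequality [21, Theorem 2.14.1] therefore gives $EM_n\le Kn^{-1/2}$, for any library. So $M_n\le\lambda_n$ with probability tending to one.

The loss of $f_g$ minus that of $x\mapsto x_1$ is $g^2-2(Y-W_1)g$, with $g$ evaluated at $D(W)$. A product of two orthant indicators is an orthant indicator. Hence $\|g^2\|_v^*\le(\|g\|_v^*)^2\le\|g\|_v^*$ on $\mathcal Q^r(1)$. The empirical and population means of the loss difference thus differ by at most $M_n\|g\|_v^*$. By the definition of $g_n$,
$$d_n(f_{g_n})\le d_n(f_g)+(\lambda_n+M_n)\|g\|_v^*-(\lambda_n-M_n)\|g_n\|_v^*.$$
This proves (3), whose second inequality is the case $g=0$.

Now take $g=g^\varphi$, which lies in $\mathcal Q^r(1)$ for large $n$. Its penalty is $O(\lambda_n\epsilon_n)=o(\epsilon_n^2)$, and (13) finishes the proof. ∎

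## Appendix D. Proof of Theorem 5.1

Define
$$R_n(f)=P_n^r\big[\{Y-f(W)\}^2-(Y-T)^2\big],$$
$$\omega_n(r)=\sup\big\{|R_n(f)-d_n(f)|:f\in\mathcal Q^r(C^u),\ d_n(f)\le r^2\big\}.$$
The entropy bound in [6] assumes a dominated design, which the thin tube does not provide uniformly in $n$. We use a projection argument instead, of the kind applied to the lasso in [20].

**Lemma D.1.** Assume (A1). If $n^{-1}\le\eta\le1$ and $\Pr(|W-T\mathbf 1|>\eta)\le\eta$, then
$$E\,\omega_n(r)\le K\big\{r(n\eta)^{-1/2}+(\eta/n)^{1/2}\log n\big\}.$$

*Proof.* Fix a fold and condition on its training sample. Let $P$ be the resulting law of $(W,X,Y)$, and let $\mathbb P$ be the empirical measure of the fold. If $d_n(f)\le r^2$, then $g=f(W)-T$ satisfies $Pg^2\le Vr^2$. By symmetrization and contraction, it suffices to bound $E\sup|\mathbb P\sigma g|$ over such $g$, where $\sigma$ denotes Rademacher signs.

Let $\Pi$ be conditional expectation under $P$ given $\lfloor T/\eta\rfloor$, and let $\mu$ be the measure of $f$. Write
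$$g=\Pi g-(T-\Pi T)+\int\psi_u\,d\mu(u),\qquad \psi_u=I(W\ge u)-\Pi I(W\ge u).$$
The first term lies in a space of dimension at most $1+1/\eta$, and contributes at most $Kr(n\eta)^{-1/2}$. The second is a single function bounded by $\eta$, and contributes at most $K\eta n^{-1/2}$.

For the third, note that $I(W\ge u)=I(\eta\lfloor T/\eta\rfloor\ge\bar u)$ unless $|T-\bar u|\le2\eta$ or $|W-T\mathbf 1|>\eta$. Hence $P\psi_u^2\le K\eta+\pi$, where $\pi=P(|W-T\mathbf 1|>\eta)$.

Marginal quantiles give $(Kn)^J$ brackets of $L^1(P)$ size $1/n$ for the orthant indicators. Since $\Pi$ is a positive operator, they give equally many bounded brackets of size $2/n$ for the $\psi_u$. Apply Bernstein's inequality and a union bound to one representative of each bracket and to the bracket widths. This gives
$$E\sup_u|\mathbb P\sigma\psi_u|\le K\big[\{(\eta+\pi)\log n/n\}^{1/2}+\log n/n\big].$$
Finally use $\|\mu\|\le C^u$ and $E\pi\le\eta$, and average over the folds. ∎

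By the moment assumption, the lemma applies for large $n$ with $\eta=n^{-\gamma'}$, for any $0<\gamma'<\min(\gamma,1)$.

**Proof of (a).** Choose $\max(0,4\gamma-1)<\gamma'<\gamma$. The lemma gives $\omega_n(M\epsilon_n)=o_P(\epsilon_n^2)$ for every fixed $M$. Take $M^2=\Phi(C_-)+2$, and choose $f^*\in\mathcal Q^r(C_n)$ with $d_n(f^*)\le d_n^*(C_n)+\epsilon_n^2/n$. By Theorem 4.1, $d_n(f^*)\le(M^2-1)\epsilon_n^2$ with probability tending to one.

If $d_n(Q_n^r)>M^2\epsilon_n^2$, some $f$ on the segment from $f^*$ to $Q_n^r$ has $d_n(f)=M^2\epsilon_n^2$. By convexity, $R_n(f)\le R_n(f^*)$. This forces $2\omega_n(M\epsilon_n)\ge\epsilon_n^2$, an event of vanishing probability. Otherwise,
$$d_n^*(C_n)\le d_n(Q_n^r)\le d_n(f^*)+2\omega_n(M\epsilon_n).$$
The uniform convergence in Theorem 4.1 gives (a).

**Proof of (b).** Take $r=\eta=n^{-\gamma'}$ with $1/3<\gamma'<\min(\gamma,1,1/3+\zeta/2)$. Then $\omega_n(2r)=o_P(n^{-2/3})$. We show that the event $\{d_n(Q_n^r)\le r^2\}$ has vanishing probability. On this event,
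$$R_n(Q_n^r)\ge-o_P(n^{-2/3}). \tag{14}$$

Since $|Q_n^r|\le C_n$, we also have $P_0^r(T-C_n)_+^2\le r^2$ on the event. Hence $C_n\ge t_1=(\alpha+\beta)/2$ for large $n$. Moreover, $f_0(x)=\min(x_1,C_n)$ satisfies $d_n(f_0)\le4r^2$, outside an event of vanishing probability. Thus $R_n(f_0)=o_P(n^{-2/3})$.

Let $\delta=\vartheta n^{-1/3}$. Let $\Lambda_1,\dots,\Lambda_N$ be the tent functions of slope $\pm1$ on $N=\lfloor t_1/\delta\rfloor$ consecutive intervals of length $\delta$ starting at $0$. For any signs $s_l$, the function
$$f(x)=f_0(x)+\sum_ls_l\Lambda_l(x_1)$$
is nondecreasing in $x_1$ and belongs to $\mathcal Q^r(C_n)$. With the best signs,
$$R_n(f)\le R_n(f_0)-2\sum_l\big|P_n^r(Y-W_1)\Lambda_l(W_1)\big|+\delta^2. \tag{15}$$

We replace $W_1$ by $T$ in this sum. Replacing $Y-W_1$ by $Y-T$ changes it by $O_P(\delta\epsilon_n)$. For the second replacement, $(Y-T)\{\Lambda_l(W_1)-\Lambda_l(T)\}$ is centered in each fold, given the training sample. Also $\sum_l|\Lambda_l(x)-\Lambda_l(y)|\le|x-y|$. By Cauchy–Schwarz, the sum changes by $O_P(\epsilon_n\sqrt{N/n})$. Both changes are $o_P(n^{-2/3})$.

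It remains to bound $\sum_l|U_l|$ from below, where $U_l=P_n^r(Y-T)\Lambda_l(T)$ is an average of $n$ independent centered variables. Let $v_l=E(Y-T)^2\Lambda_l(T)^2\le K\delta^3$. Then $EU_l^2=v_l/n$ and $EU_l^4\le Kv_l\delta^3/n^2$. Hölder's inequality gives
$$E|U_l|\ge\frac{(EU_l^2)^{3/2}}{(EU_l^4)^{1/2}}\ge\frac{v_l}{K\,\delta^{3/2}n^{1/2}}.$$
By periodicity of the tents, $\delta^{-2}E\sum_l\Lambda_l(T)^2\to\Pr(T\le t_1)/12>0$. The lower bound on $\mathrm{Var}(Y\mid X)$ then gives $E\sum_l|U_l|\ge c_0(\delta/n)^{1/2}$ for large $n$, with $c_0>0$ not depending on $\vartheta$.

Changing one observation changes $\sum_l|U_l|$ by at most $\delta/n$. By the Efron–Stein inequality, its variance is $O(\delta^2/n)=o(\delta/n)$. So (15) yields
$$R_n(f)\le-\{2c_0\vartheta^{1/2}-\vartheta^2+o_P(1)\}\,n^{-2/3}.$$
For small $\vartheta$ this contradicts (14), because $R_n(Q_n^r)\le R_n(f)$. ∎

## Appendix E. Proofs for the Examples

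**Proof of (4).** Put $c=(C-\alpha)/(\beta-\alpha)$. By convexity we may average a profile over $t$ and over the exchange of the two learners. So it suffices to consider a single rule
$$h(z)=(z_1+z_2)/2+G(z_2-z_1),$$
with $G$ even and $\|h\|\le c$.

By Lemma 3.1(c), the price is at least the variation of the sequence $1,\ \frac12-G'(d),\ \frac12+G'(d),\ 0$, for almost every $d>0$. Hence $G'(d)\le(c-1)/4$. If $c\le3$, the error $h(\mathbf Z)=-U/2+G(U)$ decreases in $U$ with slope at least $(3-c)/4$ in absolute value. Its variance is therefore at least $(3-c)^2\mathrm{Var}(U)/16$.

Equality is attained by $G(d)=(c-1)|d|/4$ plus the constant that centers the error. This rule has price $c$. At $c=3$ the risk is zero, and so it is zero for all larger $c$. ∎

**Proof of Corollary 6.1 and (5).** The number of training points in cube $j$ is binomial with mean $b_j^k\ell_n^{-4}$. Given the counts in the inner cube and in the shell around it, the outcomes are independent Bernoulli variables. Their means are the averages of $Q_0$ over these sets. A Taylor expansion and the central limit theorem give the convergence in (A2), with $\epsilon_n=\ell_n^2$ and
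$$Z_j=b_j^2B+G_j,\qquad B=\nabla^2Q_0(X)/24.$$
Given $X$, the pair $(G_1,G_2)$ is centered Gaussian, with
$$\mathrm{Var}\,G_1=T(1-T)b_1^{-k},\qquad \mathrm{Var}\,G_2=\mathrm{Cov}(G_1,G_2)=T(1-T)b_2^{-k}.$$
Each count exceeds half its mean except with probability $O(\exp(-\ell_n^{-4}/K))$. Hoeffding's inequality then bounds all moments of $\mathbf Z_n$ uniformly in $n$.

To check (A3), suppose that the outer cubes at $x$ and $x'$ are disjoint. The training points in their union form a binomial process. It is within total variation distance $O(\ell_n^k)$ of a Poisson process, since $\mathrm{Bin}(N,q)$ and $\mathrm{Poisson}(Nq)$ are within distance $q$ [22]. Under the Poisson process the estimates at $x$ and $x'$ are independent. The cubes at $X$ and $X'$ overlap with probability $O(\ell_n^k)$. Hence $E|\Gamma_n(X,X')|=O(\ell_n^k)=o(\epsilon_n)$. Since $\gamma=2/(k+4)<1/3$, Theorem 5.1(a) applies.

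Every affine ensemble can be written as $W_1-\epsilon_n(w_0'+w_1'W_1+w_2'\Delta_n)$. The second moments converge by (L1), and the Gram matrix of $(1,T,\Delta)$ is nonsingular. So the best affine risk, divided by $\epsilon_n^2$, converges in probability to $\Phi_{\rm aff}$, the residual variance in the linear regression of $Z_1$ on $(1,T,\Delta)$.

Put $G=G_2-G_1$. Given $T$, the variables $B$, $G$ and $G_2$ are independent, and $\mathrm{Var}(G\mid T)=\tau_T^2$. Moreover,
$$\Delta=(b_2^2-b_1^2)B+G,\qquad Z_1+\Delta=Z_2=\theta\Delta-\theta G+G_2.$$
Tweedie's formula gives $E(G\mid T,\Delta)=-\tau_T^2\,q_T'(\Delta)/q_T(\Delta)$, which proves (5). With $\mathcal I_t$ the Fisher information of $q_t$, it also gives
$$\Phi_\infty=EG_2^2+\theta^2E\big(\tau_T^2-\tau_T^4\,\mathcal I_T\big).$$
Allowing the affine coefficients to depend on $T$ can only lower the risk, so
$$\Phi_{\rm aff}\ge EG_2^2+\theta^2E\big\{\tau_T^2-\tau_T^4/\mathrm{Var}(\Delta\mid T)\big\}.$$
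The Cramér–Rao inequality $\mathcal I_T\ge1/\mathrm{Var}(\Delta\mid T)$ is strict unless $q_T$ is Gaussian. Since $B$ is bounded, $q_T$ is Gaussian only when $B$ is degenerate given $T$. Therefore $\Phi_\infty<\Phi_{\rm aff}$. By Theorem 4.2(b), $\Phi(C)<\Phi_{\rm aff}$ for all large $C$. ∎

## References

1. Z. Wang, W. Zhang, B. S. Caffo, M. Lindquist and M. van der Laan. Super ensemble learning using the highly-adaptive-lasso. arXiv:2312.16953.
2. D. H. Wolpert. Stacked generalization. *Neural Networks* 5, 1992.
3. L. Breiman. Stacked regressions. *Machine Learning* 24, 1996.
4. M. J. van der Laan, E. C. Polley and A. E. Hubbard. Super learner. *Stat. Appl. Genet. Mol. Biol.* 6, 2007.
5. D. Benkeser and M. van der Laan. The highly adaptive lasso estimator. *IEEE DSAA*, 2016.
6. A. F. Bibaut and M. J. van der Laan. Fast rates for empirical risk minimization over càdlàg functions with bounded sectional variation norm. arXiv:1907.09244.
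7. F. Bunea, A. B. Tsybakov and M. H. Wegkamp. Aggregation for Gaussian regression. *Ann. Statist.* 35, 2007.
8. F. Lavancier and P. Rochet. A general procedure to combine estimators. arXiv:1401.6371.
9. X. Chen, J. M. Klusowski and Y. S. Tan. Error reduction from stacked regressions. arXiv:2309.09880.
10. G. Biau, A. Fischer, B. Guedj and J. D. Malley. COBRA: a combined regression strategy. *J. Multivariate Anal.* 146, 2016.
11. E. J. G. Pitman. The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* 30, 1939.
12. Y. Wu and S. Verdú. MMSE dimension. *IEEE Trans. Inform. Theory* 57, 2011.
13. I. Fonseca and S. Müller. Quasi-convex integrands and lower semicontinuity in $L^1$. *SIAM J. Math. Anal.* 23, 1992.
14. C. Aistleitner and J. Dick. Functions of bounded variation, signed measures, and a general Koksma–Hlawka inequality. *Acta Arith.* 167, 2015.
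15. E. Mammen and S. van de Geer. Locally adaptive regression splines. *Ann. Statist.* 25, 1997.
16. O. V. Lepski, E. Mammen and V. G. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* 25, 1997.
17. B. Efron. Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.* 106, 2011.
18. P. Bühlmann and S. van de Geer. *Statistics for High-Dimensional Data*. Springer, 2011.
19. Y. Zhou. Black-box assisted regression: phase transitions and minimax optimality. arXiv:2606.25743.
20. A. S. Dalalyan, M. Hebiri and J. Lederer. On the prediction performance of the Lasso. *Bernoulli* 23, 2017.
21. A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
22. A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95, 1984.
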